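# An exact spectral criterion for generalization from faint Gaussian examples in dense Hebbian nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ neurons stores $M$ unlabelled examples of each of $K\simeq\alpha N$ hidden archetypes and is then shown one new example. When can it return the archetype behind that example? We find the exact threshold for Gaussian data with quality $r\asymp N^{-1/4}$ and $M\asymp N$. The result covers every network with Hebbian couplings up to a fixed order $p$ that evaluates at most $N^{c}$ higher-order fields at polynomial precision, where $c=c(p)>0$. The pairwise couplings may be processed in any way. The threshold depends on their spectral density $\rho$ through $\int\rho^3$. Below it, the overlap with the archetype remains of order $r$, and we compute the optimal constant. Above it, an explicit network reaches overlap $1-o(1)$ in $O(\log\log N)$ steps. For $p\ge3$, the critical value of $Nr^4$ vanishes in the low-load limit exactly from the spectral split onwards. At positive load, the split is neither necessary nor sufficient.

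## Introduction

An associative network generalizes when it reconstructs an archetype of which it has seen only noisy, unlabelled examples. Agliari, Duarte Mourão, Fachechi and Vivo [1] proposed to predict this ability from the eigenvalues of the Hebbian matrix. They computed the limiting density, which splits into two bulks for informative data. Their simulations relate the split to retrieval under the regularized, or dreaming, rule [2]. They suggested dense architectures [3] as a next step.

Their proposal raises a question that goes beyond any one dynamics: does the spectrum determine whether *some* Hebbian network can generalize? We show that it does, for Gaussian data with faint examples, couplings of any fixed order, and dynamics lasting up to a small power of $N$. We prove a necessary condition for this whole class and construct a network that attains it.

Dense networks trained on examples have been studied with replicas [4] and by one-step signal-to-noise analysis [5]. For pairwise dynamics, see also [6]. The related clustering problem has exact message-passing thresholds for a fixed number of classes [7], while for many classes the known computational bounds give rates [8]. In block models, many communities allow the spectral threshold to be beaten [9].

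The closest exact results concern one planted vector. Our scalar recursion has precedents in spiked tensor and matrix-tensor models [10] and in the hidden-clique algorithm of Deshpande and Montanari [11]. Optimality among iterative algorithms is known for a fixed number of iterations [12], including spectral filtering under rotationally invariant noise [13]. Here there are extensively many signals, all coupling tensors are built from the same examples, and the number of adaptive steps is a power of $N$.

Our filter is the rotationally invariant estimator of matrix denoising, whose error is known to involve $\int\rho^3$ [14]. The proof uses conditioning techniques from message passing [15], and changes of measure in the spirit of query lower bounds [16].

## The dense unsupervised Hebbian rule

Let $\xi^1,\dots,\xi^K$ be independent standard Gaussian vectors in $\mathbb R^N$. Each has $M$ examples

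$$\tilde\xi^\ell=r\,\xi^{\mu(\ell)}+\sqrt{1-r^2}\,w^\ell,\qquad \ell=1,\dots,n=KM,$$

with independent standard Gaussian $w^\ell$. These data have the same covariance as the binary data of [1]. The *cue* $\tilde\xi^0$ is a further example of $\xi^1$. We let $N\to\infty$ with

$$\frac KN\to\alpha,\qquad Nr^4\to s,\qquad \frac{MNr^4}{K}\to\theta^2,\qquad \alpha,s,\theta\in(0,\infty).\tag{1}$$

The parameter $s$ is the squared signal-to-noise ratio of the scalar product of two examples in the same class. The parameters $\alpha,\theta$ fix the shape of the spectrum.

The pairwise Hebbian matrix is $J=(NM)^{-1}\sum_\ell\tilde\xi^\ell(\tilde\xi^\ell)^T$. The Hebbian couplings of order $k$ produce the local fields

$$\sum_{\ell=1}^n\tilde\xi^\ell\,(\tilde\xi^\ell\cdot u_1)\cdots(\tilde\xi^\ell\cdot u_{k-1}).\tag{2}$$

**Definition.** A *network of order $p$ with $T$ reads* is given $N,K,M,r$, the cue, the mean of the examples and the whole matrix $J$. It makes $T$ adaptive choices of $k\le p$ and of vectors $u_i$ with $|u_i|\le1$. Each time it receives the field (2), plus independent Gaussian noise of standard deviation $N^{-b}$ per coordinate. Here $b\ge2$ is any fixed number. Its other computations are unrestricted and may be random. It outputs a unit vector $\sigma$, with overlap

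$$m=\sigma\cdot\xi^1/\sqrt N.$$

This class includes the dreaming rule, removal of the diagonal, and every other transformation of $J$. It also includes dense networks with polynomial fields, arbitrary neuron nonlinearities and memory of earlier states. The cue itself has $m\simeq r$.

## Spectral theory of generalization

Under (1), the spectral density of $\sqrt{NM/K}\,\big(J/(1-r^2)-(K/N)I\big)$ tends to a density $\rho$. Its transform $G(z)=\int\rho(\lambda)\,d\lambda/(z-\lambda)$ solves

$$z=\frac1G+G+\frac{\alpha\theta}{1-\theta G}.\tag{3}$$

This is the large-$M$ form of the cubic equation in [1]. Define the *spectral gain*

$$\Gamma=1+\frac1\alpha-\frac1{\alpha^2\theta^2}\Big(1-\frac{4\pi^2}3\int\rho(\lambda)^3d\lambda\Big),\tag{4}$$

which lies in $[1,1+1/\alpha]$. Set

$$E_p(x)=\sum_{k=2}^{p-1}\frac{x^k}{k!},\qquad s_p=\sup_{x\ge0}\Big[\frac x\Gamma-\theta^2E_p(x)\Big].$$

**Main result.** *Fix $p\ge2$ and consider the Gaussian data above, under (1). There is $c=c(p)>0$ for which the following holds.*

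*(i) Suppose $s<s_p$, and let $x_*$ be the smallest positive solution of*

$$x=\Gamma\big(s+\theta^2E_p(x)\big).\tag{5}$$

*For every $\delta>0$, every network of order $p$ with at most $N^c$ reads satisfies*

$$\mathbb P\big(m^2/r^2\le x_*/s+\delta\big)\to1.$$

*Some network with a bounded number of reads has $m^2/r^2\ge x_*/s-\delta$ with probability tending to one.*

*(ii) If $s>s_p$, some network of order $p$ with $O(\log\log N)$ reads has $m\to1$ in probability.*

The proof is in the Supplementary Material (SM). To interpret (5), write $x=Nr^2m^2$. The cue supplies signal $s$. The couplings of order $k+1\ge3$ supply a further $\theta^2x^k/k!$. The best use of the pairwise couplings multiplies the total by $\Gamma$. Generalization occurs when this feedback has no fixed point.

## Application of the theoretical results

For pairwise networks $s_2=\infty$. They never generalize in this regime, and their optimal overlap is $r\sqrt\Gamma$.

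Three-body couplings give the criterion

$$2s\,\theta^2\,\Gamma^2>1.$$

As $p$ increases, $s_p$ decreases to

$$s_\infty=\Big(\theta^2+\frac1\Gamma\Big)\log\Big(1+\frac1{\Gamma\theta^2}\Big)-\frac1\Gamma .$$

Below this value no fixed order suffices.

The criterion can be evaluated from the spectrum and the number of examples alone. The second and third central moments of $\rho$ are $1+\alpha\theta^2$ and $\alpha\theta^3$, which determine $\alpha$ and $\theta$. Then $n/N^2\to\alpha^2\theta^2/s$ determines $s$.

In our scaling, the splitting condition of [1] becomes $\alpha^{1/3}+\theta^{-2/3}<1$. At low load it reduces to $\theta>1$.

**Corollary.** *Fix $p\ge3$ and $\theta$. As $\alpha\downarrow0$, the gain $\Gamma$ tends to $(1-\theta^2)^{-1}$ if $\theta<1$, and to infinity otherwise. Hence $s_p\to0$ if and only if $\theta\ge1$. For $\theta<1$, one has $s_\infty\to\theta^2-1-\log\theta^2$.*

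The split thus has an exact meaning in the low-load limit. At every positive load, however, $0<s_p<\infty$ for $p\ge3$, whereas $\rho$ does not depend on $s$. Both success and failure therefore occur on each side of the split.

## Designing the optimal network: a recipe

The optimal filter for the rescaled pairwise matrix is

$$h(\lambda)=\frac{\lambda-2\operatorname{Re}G(\lambda+i0)}{\alpha\theta},\qquad \int h^2\rho=\Gamma.\tag{6}$$

The network of part (ii) sets aside a small fraction of its neurons and works in three stages.

1. It applies a polynomial approximation of $h$ to the cue. It then alternates higher-order fields with this filter, using Hermite polynomials to remove lower-order contributions. Its progress follows the iteration of (5).
2. Once the signal is large, three-body fields alone square it at every step.
3. The reserved neurons complete the amplification in a bounded number of steps. A last field gives the archetype on all neurons.

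## Conclusions and outlook

For faint Gaussian examples, the spectrum and the sample size decide whether a Hebbian network of fixed order can generalize within $N^c$ reads. The relevant spectral quantity is the gain (4).

The theorem leaves open the boundary $s=s_p$, binary data, and fixed quality $r$. Its negative part does not exclude longer polynomial-time computations. An extension to binary data would need a substitute for the rotational symmetries used below.

---

# Supplementary Material

"With high probability" means with probability tending to one. Constants may depend on the fixed parameters. We use Gaussian concentration, Gaussian matrix norm bounds, the Hanson–Wright inequality and Gaussian hypercontractivity in their standard forms [17].

## A. Reduction to centred data and Hermite fields

Let $L$ be the $n\times K$ matrix of class indicators. Divide the examples by $\sqrt{1-r^2}$, subtract their mean, and use them as the rows of $X$. Then

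$$X=\hat r\,LA+W,\qquad \hat r^2=r_0^2+\frac1M,\qquad r_0^2=\frac{r^2}{1-r^2}.$$

The columns of $A$ are standard Gaussian in $\mathbf 1^\perp\subset\mathbb R^K$. Those of $W$ are standard Gaussian in $\mathcal U=(\operatorname{range}L)^\perp$. All these columns and the mean example are independent. Note that $\hat r\sim r\asymp N^{-1/4}$, $n\asymp N^2$ and $M/K\to\theta^2/s$.

Let $\eta$ be the first row of $A$. Gaussian regression on the mean of class 1 turns the cue, after a known affine change, into

$$z_0=\hat r\,\omega_0\eta+G_0,\qquad \omega_0\to1,$$

with $G_0$ standard Gaussian and independent of the data. Given the data and the cue, $\xi^1-(r_0/\hat r)\eta$ is Gaussian, with mean of norm $O_{\mathbb P}(1)$ and covariance $O(N^{-1/2})I$. Every output therefore satisfies

$$\sigma\cdot\xi^1=(1+o(1))\,\sigma\cdot\eta+O_{\mathbb P}(1).\tag{S1}$$

Put

$$S=\frac{A^TA}N,\qquad Z=\frac{W^TW-nI}{\sqrt{nN}},\qquad Y=\frac{X^TX-nI}{\sqrt{nN}}=\theta_NS+Z,$$

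where $\theta_N\to\theta$. Given the mean example, knowing $J$ is equivalent to knowing $Y$. We count that mean as part of the network's internal randomness.

We arrange the reads in *rounds*. In round $t$ the network chooses a unit vector $\sigma_t$ orthogonal to its earlier choices. Let $P_t$ project onto the span of $\sigma_1,\dots,\sigma_t$, and write

$$y_t=X\sigma_t,\qquad a_t=\hat r\,\eta\cdot\sigma_t,\qquad x_t=a_1^2+\dots+a_t^2.$$

A multi-index $\nu\in\mathbb N^t$ *belongs to round $t$* if $\nu_t\ge1$. Let $H_\nu$ be the orthonormal Hermite polynomial, and set

$$v_\nu(\ell)=n^{-1/2}H_\nu\big(y_1(\ell),\dots,y_t(\ell)\big).$$

In round $t$ the network receives $X^Tv_\nu+\mathcal N(0,\tau^2I)$ for every $\nu$ of that round with $2\le|\nu|<p$. Here $\tau=N^{-b'}$ for a fixed $b'\ge1$. The fields with $|\nu|\le1$ are already known from $Y$.

A network with $T$ reads can be simulated in $pT+1$ rounds, with its output in the range of the last $P_t$. Indeed, after Gram–Schmidt, each field (2) is a known affine function of the $X^Tv_\nu$, with polynomially bounded coefficients. Take $b'$ large and add fresh noise of size $N^{-b}$. The total variation error is then $o(1)$. Conversely, each $X^Tv_\nu$ is an affine function of $O(1)$ fields (2), with coefficients $O(n^{-1/2})$. It can be simulated in the same way with $\tau=1/N$.

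## B. Derivation of the spectral gain

The matrices $S,Z$ are independent, orthogonally invariant, and bounded in norm with high probability. Their spectral laws tend to the Marchenko–Pastur law of rate $\alpha$ and to the semicircle law [18]. Their mixed moments therefore converge in probability to those of a free pair, which gives (3) [19]. We write $\operatorname{tr}$ for the limiting normalized trace. The density $\rho$ is bounded and continuous [20].

We use two standard identities [19]. The first is $\operatorname{tr}(ZF)=(\operatorname{tr}\otimes\operatorname{tr})(\partial_ZF)$ for polynomials $F$, where $\partial_Z$ splits a word at each occurrence of $Z$. The second is

$$\Phi:=\int\varphi^2\rho=\frac{4\pi^2}3\int\rho^3,\qquad \varphi(\lambda)=2\operatorname{Re}G(\lambda+i0).$$

**Lemma 1.** *With the supremum taken over nonzero real polynomials,*

$$\Gamma=\sup_f\Gamma_f,\qquad \Gamma_f=\frac{(\operatorname{tr}Sf(Y))^2}{\alpha^2\operatorname{tr}f(Y)^2}.\tag{S2}$$

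*In an eigenbasis of $Y$, one has $N^{-1}\sum_iS_{ii}^2\le\alpha^2\Gamma+o_{\mathbb P}(1)$.*

*Proof.* The first identity gives $\operatorname{tr}Zf(Y)=\int f\varphi\rho$. Hence $\operatorname{tr}Sf(Y)=\alpha\int fh\rho$, and the supremum equals $\int h^2\rho$. Since $\operatorname{tr}YZ=1$,

$$\alpha^2\theta^2\int h^2\rho=\operatorname{tr}Y^2-2+\Phi=\theta^2(\alpha+\alpha^2)-1+\Phi.$$

This proves (S2) and (6). Taking $f=1$ gives $\Gamma\ge1$, and Cauchy–Schwarz gives $\Gamma\le1+1/\alpha$.

Because $\theta_NS_{ii}=\lambda_i-Z_{ii}$, it remains to prove $N^{-1}\sum_iZ_{ii}^2\le\Phi+o_{\mathbb P}(1)$. The measures $N^{-1}\sum_{ij}Z_{ij}^2\delta_{(\lambda_i,\lambda_j)}$ converge to a measure $\Pi$. Applying the first identity to $f_1(Y)Zf_2(Y)$ gives

$$\int F\,d\Pi=\iint\Big[F(x,y)+\frac{F(x,y)-F(y,y)}{x-y}\varphi(y)+\frac{F(x,x)-F(x,y)}{x-y}\varphi(x)\Big]\rho(x)\rho(y)\,dx\,dy.$$

This holds for polynomials, hence for smooth $F$. Take $F=\psi((x-y)/\delta)$, with $\psi$ an even bump and $\psi(0)=1$, and let $\delta\to0$. The first term vanishes. Each of the other two tends to $\Phi/2$, by $L^2$ convergence of truncated Hilbert transforms. Thus $\Pi$ gives mass $\Phi$ to the diagonal. The diagonal is closed, so the bound follows. ∎

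*Proof of the Corollary.* Where $\rho>0$, the imaginary and real parts of (3) give

$$|G|^{-2}=1+\alpha\theta^2|1-\theta G|^{-2},\qquad h=|1-\theta G|^{-2}.$$

For $\theta<1$ these imply $h\le(1-\theta)^{-2}$, $|\lambda|\le2+O(\alpha)$ and $1/h=1-\theta\lambda+\theta^2+O(\alpha)$. As $\alpha\to0$, $\rho$ tends to the semicircle law. Its orthonormal polynomials $U_k$ satisfy $\sum_k\theta^kU_k(\lambda)=(1-\theta\lambda+\theta^2)^{-1}$. Hence $\Gamma\to\sum_k\theta^{2k}$.

For any $\theta$, equation (3) and $\operatorname{tr}Z(z-Y)^{-1}=G^2$ give $\alpha^{-1}\operatorname{tr}S(z-Y)^{-1}=G/(1-\theta G)$. The semicircle transform satisfies $\oint U_kG^{j+1}dz=2\pi i\,\delta_{jk}$ on a large circle. Thus $\alpha^{-1}\operatorname{tr}SU_k(Y)\to\theta^k$, and (S2) gives $\Gamma\to\infty$ for $\theta\ge1$. The remaining statements follow from the formulas for $s_p$ and $s_\infty$. ∎

Let $\Theta=(S,Z,\eta)$. Given $(S,Z)$, rotational invariance in class space shows that $\eta$ has the law of $\sqrt{1-1/K}\,A^Tu$, with $u$ uniform on the unit sphere of $\mathbf 1^\perp$. In particular,

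$$\mathbb E\big[e^{w\cdot\eta}\mid S,Z\big]\le\exp\Big(\frac N{2K}\,w\cdot Sw\Big),\tag{S3}$$

and $\eta\cdot f(Y)\eta/N\to\alpha^{-1}\operatorname{tr}Sf(Y)$ in probability.

Fix an event $\mathcal G$ of high probability, determined by $\Theta$, on which $\|S\|,\|Z\|\le C$ and the following hold with deterministic $o(1)$ errors:

- the bound of Lemma 1;
- $N^{-1}\operatorname{Tr}S\to\alpha$ and $|\eta|^2/N\to1$;
- convergence of $\eta\cdot f(Y)\eta/N$ and $N^{-1}\operatorname{Tr}f(Y)^2$, for the one filter $f$ used in Section F.

## C. The best use of the pairwise couplings

**Lemma 2.** *Let $z=\sqrt\gamma\,\eta+\mathcal N(0,I)$, with $\gamma\asymp N^{-1/2}$. Let the unit vector $\sigma$ depend only on $Y$, $z$ and independent randomness. For every $\delta>0$ and large $N$,*

$$\mathbb P\big(\mathcal G,\ \sigma\cdot\eta>(\sqrt\Gamma+\delta)\sqrt{\gamma N}\big)\le e^{-c_\delta\sqrt N}.$$

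*Proof.* Let $\mathbb P_0$ make $z$ standard Gaussian and independent of $\Theta$. Fix $\delta'\ll\delta^2$. We first show that, on $\mathcal G$ and outside $\mathbb P_0$-probability $e^{-N^{3/4}}$,

$$z\cdot Sz\le(\alpha+\delta')N,\qquad \sigma\cdot Sz\le(\alpha\sqrt\Gamma+C\delta')\sqrt N.\tag{S4}$$

The first bound is Gaussian concentration. For the second, work in an eigenbasis of $Y$. Orthogonal invariance lets us write $S=DS'D$, where $D$ is a diagonal matrix of uniform signs, independent of $(S',Y,z,\sigma)$. By Lemma 1 and concentration, the diagonal of $S'$ contributes at most $(\alpha\sqrt\Gamma+\delta')\sqrt N$. Let $S^\circ$ be the off-diagonal part of $S'$. We split its contribution into three pieces.

- At most $N^{4/5}$ coordinates have $|\sigma_i|>N^{-2/5}$. The vector $S^\circ Dz$ has norm at most $\delta'\sqrt N$ on every set of that size, outside probability $e^{-cN}$. This follows from concentration and a union bound.
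- The coordinates of $z$ exceeding $N^{1/10}$ in modulus have total norm at most $\delta'\sqrt N$, outside probability $e^{-cN}$.
- What remains is a quadratic form in the signs with zero diagonal. Its squared Frobenius norm is $O(N^{1/5})$ and its operator norm is $O(N^{-3/10})$. By Hanson–Wright it exceeds $\delta'\sqrt N$ with probability at most $e^{-cN^{4/5}}$.

This proves (S4).

The likelihood ratio $d\mathbb P/d\mathbb P_0=\exp(\sqrt\gamma\,z\cdot\eta-\gamma|\eta|^2/2)$ has second moment at most $e^{C\sqrt N}$ on $\mathcal G$. Failure of (S4) is therefore negligible under $\mathbb P$ as well. On (S4), apply the exponential Markov inequality and (S3) with $w=\sqrt\gamma\,z+u\sigma$. The probability in the lemma is bounded by

$$\exp\big(C\delta'\gamma N-u(\delta-C\delta')\sqrt{\gamma N}+Cu^2\big).$$

Take $u=c\delta\sqrt{\gamma N}$ with $c$ small. ∎

## D. Comparison of dense fields with Gaussian observations

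Fix $p\ge3$ and a small $\varepsilon=\varepsilon(p)>0$, and consider at most $N^\varepsilon$ rounds. Write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le N^{C\varepsilon}V$ for large $N$, where $C$ depends only on $p$. The number of multi-indices in use is $\prec1$.

A *schedule* $\omega$ is a deterministic list of numbers $\omega_\nu,\omega'_{\nu k}$, with $|\omega_\nu|\le N^{1/100}$. Under the reference law $Q_\omega$, the variables $\Theta$, $z_0$ and the internal randomness keep their true law. The read $\nu$ of round $t$ is replaced by

$$P_t^\perp\big(\hat r\,\omega_\nu\eta+G_\nu\big)+\sum_{k\le t}\omega'_{\nu k}\sigma_k+\tau P_tG'_\nu,\tag{S5}$$

with fresh standard Gaussian vectors $G_\nu,G'_\nu$.

**Theorem 1.** *For each schedule $\omega$ and each $t$, let $\mathcal E_{\omega,t}$ be an event determined by $\Theta$, $z_0$, the internal randomness and the reads of rounds up to $t$. Suppose that*

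$$Q_\omega(\mathcal E_{\omega,t}\cap\mathcal G)\le e^{-N^{1/3}}.$$

*Then, with high probability under the true law, the following holds for every $t\le N^\varepsilon$ with $x_t\le N^{2\varepsilon}$. The event $\mathcal E_{\omega,t}$ fails for some schedule satisfying*

$$\Big|\omega_\nu-\sqrt{M/K}\,\frac{a^\nu}{\sqrt{\nu!}}\Big|\le N^{-1/3}\quad\text{for all reads $\nu$ of rounds up to $t$.}\tag{S6}$$

*Proof.*

**Exploration.** Write $A=q\eta^T+B$, where $q=(1,-\frac1{K-1},\dots,-\frac1{K-1})^T$. The columns of $B$ lie in $\mathcal U'=\{e_1,\mathbf 1\}^\perp$. Given $\Theta$, the matrices $B^TB$ and $W^TW$ are known. Moreover, $B$ and $W$ are independent, and invariant under the orthogonal groups of $\mathcal U'$ and $\mathcal U$ respectively.

We reveal products $W\sigma$ and $W^Tv$, with $\sigma$ and $v\in\mathcal U$ determined by the past. Let $\mathcal V$ be the span of the vectors $W\sigma$ and $v$ used so far. Then $W^T$ is known on $\mathcal V$. Orthogonal maps fixing $\mathcal V$ pointwise change no revealed product, so they preserve the conditional law. This has two consequences.

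(a) The projection of $W\sigma$ on $\mathcal V$ and the length of its remaining part are known. That part points along the projection of a fresh standard Gaussian vector on $\mathcal U\ominus\mathcal V$.

(b) For a unit $v\in\mathcal U\ominus\mathcal V$, the vector $W^Tv$ has the law of $W^Tu$, with $u$ uniform on the unit sphere of that space. This law depends only on the known matrix $\Sigma=W^T(I-P_{\mathcal V})W$ and on the dimension.

The same holds for $B$, with an explored space $\mathcal B\subset\mathcal U'$.

In round $t$, first reveal $B\sigma_t$ and $W\sigma_t$. Call the fresh Gaussian vectors in (a) $\zeta_t\in\mathbb R^K$ and $g_t\in\mathbb R^n$. For the multi-indices of this round, form the *flat vectors* in $\mathbb R^K$:

$$K^{-1/2}H_\nu(\zeta)\quad(|\nu|=2),\qquad n^{-1/2}L^TH_\nu(g)\quad(2\le|\nu|<p).$$

The polynomials are evaluated coordinatewise. Reveal $B^T$ on the flat vectors, and then on the class sums $b_\nu=L^Tv_\nu$ for $2\le|\nu|<p$. Finally reveal each $W^Tv_\nu$ together with its read.

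Projection on $\mathcal U'$ and Gram–Schmidt give an orthonormal basis of $\mathcal B$. We call its vectors *linear*, *flat* or *residual*, according to whether they arise from $\zeta_t$, a flat vector or $b_\nu$. If $b_\nu$ adds no direction, we add an arbitrary one.

Hypercontractivity and a union bound give the following with high probability, simultaneously for all rounds.

- All entries of $g_t,\zeta_t$ are at most $\log N$ in modulus. Every class average of a monomial in $g$ of degree at most $2p$ is within $O_\prec(N^{-1/2})$ of its expectation.
- The projection of $g_t$ on the previous $\mathcal V$ is $\prec1$, and $|P_{\mathcal U}g_t|^2=n+O_\prec(N)$.
- The flat vectors of round $t$, together with $\zeta_t/\sqrt K$, have entries $\prec N^{-1/2}$ and Gram matrix $I+O_\prec(N^{-1/2})$. Their projections on $e_1$, $\mathbf 1$ and the previous $\mathcal B$ are $\prec N^{-1/2}$.

For the last assertion, note that $\nu_t\ge1$ makes the coordinates independent and centred given the past. Each linear or flat basis vector is thus within $O_\prec(N^{-1/2})$ of its source.

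For every flat or residual basis vector $e$, we also have, with high probability,

$$B^Te=\eta_e+O_\prec(1),\qquad \eta_e\sim\mathcal N(0,NS/K),\tag{S7}$$

where $\eta_e$ is independent of the past given $\Theta$. To construct it, multiply $B^Te$ by an independent chi variable with $\dim(\mathcal U'\ominus\mathcal B)$ degrees of freedom. By (b), the result is Gaussian with covariance $B^T(I-P_{\mathcal B})B$. Add an independent Gaussian with covariance $B^TP_{\mathcal B}B+|q|^2\eta\eta^T$, which has rank $\prec1$, and divide by $\sqrt K$.

**Induction hypotheses.** Put $c_t=\hat rA\sigma_t$ and write

$$y_t=Lc_t+g_t+o_t.$$

Thus $c_t(1)=a_t$, $\sum_\mu c_t(\mu)=0$ and, on $\mathcal G$, $|c_t|^2\le C\sqrt N$. We stop when $x_t>N^{2\varepsilon}$, or when some earlier basis vector violates

$$|\eta_e\cdot\sigma_t|\le N^{3/8}\ \ (e\text{ flat}),\qquad |\eta_e\cdot\sigma_t|\le N^{1/5}\ \ (e\text{ residual}).\tag{S8}$$

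Until then we prove by induction that

$$\|o_t\|_\infty\le N^{-2/5},\qquad |P_t^\perp W^Tv_\nu|\le C\sqrt N\quad(\nu\text{ of round }t,\ 1\le|\nu|<p).\tag{S9}$$

Each step uses only these fixed bounds and the Gaussian estimates above. The constants in $\prec$ therefore do not grow with $t$.

**Class centres.** Expand $B\sigma_t$ in the basis of $\mathcal B$ and use (S7)–(S8). On the classes $\mu\ge2$,

$$c_t=\hat r\sum_{k\le t}\beta_{tk}\zeta_k+c'_t+c''_t,\qquad |\beta_{tk}|\le C,\quad \|c'_t\|_\infty\prec N^{-3/8},\quad |c''_t|\prec N^{-1/20}.\tag{S10}$$

Write $c(\mu)=(c_1(\mu),\dots,c_t(\mu))$. In particular $|c(\mu)|\prec1$ for every class.

**Gram matrix.** Consider rounds for which the first bound in (S9) holds. For $1\le|\nu|,|\nu'|<p$, averaging within classes gives

$$P_{\mathcal U}v_\nu\cdot P_{\mathcal U}v_{\nu'}=\frac1K\sum_\mu\operatorname{Cov}\big(H_\nu(c(\mu)+\mathsf g),H_{\nu'}(c(\mu)+\mathsf g)\big)+O_\prec(N^{-2/5}),$$

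with $\mathsf g$ standard Gaussian. The covariance is $\delta_{\nu\nu'}$, plus a term linear in $c(\mu)$, plus $O_\prec(|c(\mu)|^2)$. The linear terms sum to zero. Hence

$$P_{\mathcal U}v_\nu\cdot P_{\mathcal U}v_{\nu'}=\delta_{\nu\nu'}+O_\prec(N^{-2/5}).\tag{S11}$$

**Fields on the examples.** Before round $t$, the space $\mathcal V$ is spanned by the earlier $P_{\mathcal U}v_\nu$. By (a), (S9), (S11) and $\|Z\|\le C$,

$$W\sigma_t=\big(1+O_\prec(N^{-1/2})\big)P_{\mathcal U}g_t+\sum_{\nu\text{ earlier}}O_\prec(\sqrt N)\,P_{\mathcal U}v_\nu.$$

The entries of $P_{\mathcal U}v_\nu$ are $\prec1/N$. Thus $\|o_t\|_\infty\prec N^{-1/2}$, which proves the first bound in (S9).

We need a finer form. For $\ell$ in class $\mu$, one has $\sqrt n\,P_{\mathcal U}v_\nu(\ell)=H_\nu(g(\ell))+O_\prec(|c(\mu)|+N^{-2/5})$. Therefore

$$o_t(\ell)=-\bar g_t(\mu)+N^{-1/2}R_t(g(\ell))+O_\prec\big(N^{-1/2}|c(\mu)|+N^{-9/10}\big).\tag{S12}$$

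A bar denotes a class average. The polynomial $R_t$ has degree below $p$ and coefficients $\prec1$, and it is the same for all $\ell$.

**Class sums.** Let $2\le|\nu|<p$. Taylor's formula gives

$$H_\nu(y)=H_\nu(c+g)+\nabla H_\nu(g)\cdot o+O_\prec(N^{-1/2}|c|+N^{-1}).$$

Average over class $\mu$. In the Hermite expansion of $H_\nu(c+g)$, all terms except $c^\nu/\sqrt{\nu!}$ and $H_\nu(g)$ average to $O_\prec(N^{-1/2}|c|)$. Since $\nabla H_\nu$ has mean zero, the term $\bar g$ in (S12) contributes $O_\prec(1/N)$. The terms $R_k$ contribute a constant $d_\nu$ independent of $\mu$, up to $O_\prec(1/N)$. We obtain

$$b_\nu(\mu)=\sqrt{\frac MK}\Big[\frac{c(\mu)^\nu}{\sqrt{\nu!}}+\overline{H_\nu(g)}(\mu)+d_\nu\Big]+O_\prec\big(N^{-1/2}|c(\mu)|+N^{-9/10}\big).$$

The error vector has norm $\prec N^{-1/4}$, and the middle term is a flat vector.

For the first term, use (S10) on the classes $\mu\ge2$. If $|\nu|\ge3$, its norm there is $\prec N^{-3/20}$. If $|\nu|=2$, it is a constant plus a combination of flat vectors with coefficients $\prec1$, up to an error of norm $\prec N^{-1/10}$.

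Now $A^T\mathbf 1=0$ and $\hat r\|A\|\le CN^{1/4}$. Together with (S7), this gives

$$\hat rA^Tb_\nu=\hat r\,\omega_\nu\eta+\hat r\sum_{e\text{ flat}}\omega_{\nu e}\eta_e+O_\prec(N^{3/20}),\tag{S13}$$

where $\omega_\nu=\sqrt{M/K}\,a^\nu/\sqrt{\nu!}$ and $\omega_{\nu e}\prec1$.

**Law of a read.** We have $X^Tv_\nu=\hat rA^Tb_\nu+W^Tv_\nu$. Its components $\omega'_{\nu k}=y_k\cdot v_\nu$ along $\sigma_k$ are already determined, and are at most $N^2$ in modulus.

Split $P_{\mathcal U}v_\nu=v^\parallel+v^\perp$ relative to the current $\mathcal V$. By (S9) and (S11),

$$P_t^\perp W^Tv^\parallel\prec N^{1/10},\qquad |v^\perp|^2=1+O_\prec(N^{-2/5}).$$

The matrix $\Sigma$ in (b) vanishes on the range of $P_t$. On its complement it equals $n(I+O_\prec(N^{-1/2}))$ in operator norm. Hence $|W^Tv^\perp|\le2\sqrt N$ outside probability $e^{-cN}$. This completes (S9), since the case $|\nu|=1$ follows directly from $\|Z\|\le C$.

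The first $N$ coordinates of a uniform point on the sphere of radius $\sqrt{n'}$ in $\mathbb R^{n'}$ have density at most $C$ times the standard Gaussian density, provided $N\le n'/2$ [21]. On the range of $P_t^\perp$, the conditional density of the read is therefore at most $C$ times a Gaussian density. The mean of this Gaussian is the projection of the right side of (S13). Its covariance is $I+O_\prec(N^{-2/5})$ in operator norm.

Round all coefficients $\omega_\nu,\omega_{\nu e},\omega'_{\nu k}$ to multiples of $\tau$. There are at most $\exp(N^{C\varepsilon})$ resulting lists. For each list define $\widetilde Q_\omega$ as $Q_\omega$, but add $\hat r\sum_e\omega_{\nu e}\eta_e$ inside the first bracket of (S5). Under this law all $\eta_e$ are independent given $\Theta$.

Let $\mathsf p$ be the true conditional density of a read, and $\mathsf q$ its density under $\widetilde Q_\omega$. When the rounded coefficients agree with $\omega$, Gaussian integration gives

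$$\log\int\frac{\mathsf p^2}{\mathsf q}\prec N^{3/10}+N\cdot N^{-4/5}+1\prec N^{3/10}.$$

The three terms come from the mean, the covariance and the range of $P_t$.

**Change of measure.** Fix $\omega$ and $t$. Let $\mathcal A$ be the event that $\mathcal G$ holds and that, before each read of rounds up to $t$, the estimates above hold and the rounded coefficients agree with $\omega$. Let $\Lambda$ be the product of the ratios $\mathsf p/\mathsf q$ over those reads. Successive conditioning gives $\mathbb E[\Lambda1_{\mathcal A}]\le\exp(N^{3/10+C\varepsilon})$.

Weighting by $\Lambda^{-1}$ replaces each $\mathsf p$ by $\mathsf q$ and leaves the conditional laws of the $\eta_e$ unchanged. By Cauchy–Schwarz, every event $\mathcal E$ of the kind in the theorem, possibly also involving the $\eta_e$, satisfies

$$\mathbb P(\mathcal A\cap\mathcal E)\le\exp(N^{3/10+C\varepsilon})\,\widetilde Q_\omega(\mathcal E\cap\mathcal G)^{1/2}.\tag{S14}$$

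Apply this first to a failure of (S8) by $\sigma_{t+1}$. For residual $e$, the vector $\eta_e$ is independent of $\sigma_{t+1}$ under $\widetilde Q_\omega$, given $\Theta$. The failure probability is at most $e^{-cN^{2/5}}$.

For flat $e$, restrict to the event that all $|\eta_{e'}|\le C\sqrt N$, which fails with probability $e^{-cN}$. Deleting the terms $\omega_{\nu e'}\eta_{e'}$ is then a Gaussian shift of squared norm $\prec\sqrt N$. After deletion, the failure probability is at most $e^{-cN^{3/4}}$. By Cauchy–Schwarz, a bound of this form also holds before deletion.

Summing (S14) over $\omega$, $t$ and $e$ shows that, with high probability, (S8) never causes the stop.

Finally, $\mathcal E_{\omega,t}$ does not involve the $\eta_e$. Given $\Theta$, the vectors $G_\nu+\hat r\sum_e\omega_{\nu e}\eta_e$ are jointly Gaussian. Their covariance differs from the identity by a matrix of operator norm $\prec N^{-1/2}$ and squared Frobenius norm $\prec1$. Hence

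$$\widetilde Q_\omega(\mathcal E_{\omega,t}\cap\mathcal G)\le\exp(N^{C\varepsilon})\,Q_\omega(\mathcal E_{\omega,t}\cap\mathcal G)^{1/2}.$$

Insert this in (S14) and sum again. Since $3/10<1/3$, the sum tends to zero for small $\varepsilon$. ∎

## E. Upper bound on the overlap

Let $s<s_p$. The function $\Gamma(s+\theta^2E_p(x))-x$ is convex, positive at zero and negative somewhere. It is therefore negative at points $\bar x>x_*$ arbitrarily close to $x_*$. Fix one.

Consider a schedule for which $\sum\omega_\nu^2$, taken over rounds up to $t$, is bounded by a large fixed constant. Under $Q_\omega$, the cue and these reads can be generated from $Y$, independent randomness and the sufficient statistic

$$z=\sqrt\gamma\,\eta+\mathcal N(0,I),\qquad \gamma=\hat r^2\Big(\omega_0^2+\sum_\nu\omega_\nu^2\Big).$$

Apply Lemma 2 to $\sum_{k\le t+1}u_k\sigma_k$, with $u$ ranging over a fine net of the unit sphere of size $e^{O(t+1)}$. For any fixed $\delta>0$, on $\mathcal G$ and outside $Q_\omega$-probability $e^{-c\sqrt N}$,

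$$x_{t+1}\le\Gamma s\Big(1+\sum_\nu\omega_\nu^2\Big)+\delta.$$

Let $\mathcal E_{\omega,t}$ be the failure of this inequality, and take it empty for the other schedules. The multinomial theorem gives $\sum_{2\le|\nu|<p}a^{2\nu}/\nu!=E_p(x_t)$. By Theorem 1, with high probability and for all $t\le N^\varepsilon$,

$$x_t\le\bar x\quad\Longrightarrow\quad x_{t+1}\le\Gamma\big(s+\theta^2E_p(\bar x)\big)+2\delta\le\bar x,$$

provided $\delta$ is small. Since $x_0=0$, all $x_t$ are at most $\bar x$. Equation (S1) gives $m^2/r^2\le\bar x/s+o_{\mathbb P}(1)$. This proves the upper bound in (i) with $c=\varepsilon/2$. For $p=2$ it follows directly from Lemma 2.

## F. Construction of the optimal network

**First stage.** By Lemma 1, choose a polynomial $f$ with $\Gamma_f$ close to $\Gamma$ and $\operatorname{tr}Sf(Y)>0$. Take $\sigma_1\propto f(Y)z_0$. Then $a_1\to\sqrt{s\Gamma_f}$, which completes the case $p=2$.

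Let $p\ge3$, and let $z_\nu$ be $P_t^\perp$ applied to the read $\nu$ of round $t$. For a deterministic unit vector $(w_\nu)$ indexed by that round, take

$$\sigma_{t+1}\propto P_t^\perp f(Y)\sum_\nu w_\nu z_\nu.$$

Under $Q_\omega$ the sum is $P_t^\perp(\hat r(w\cdot\omega)\eta+G')$, with $G'$ a fresh standard Gaussian. On $\mathcal G$ and outside probability $e^{-N^{1/3}}$,

$$|P_tG'|,\ \ |P_tf(Y)G'|,\ \ \frac{|\eta\cdot f(Y)G'|}{\sqrt N}\ \le N^{1/5},\qquad |f(Y)G'|^2=(1+o(1))N\operatorname{tr}f(Y)^2.$$

If $x_t\le N^{2\varepsilon}$, then also $|P_t\eta|\le CN^{1/4+\varepsilon}$. Substituting these bounds gives

$$a_{t+1}=(1+o(1))\sqrt{s\Gamma_f}\;w\cdot\omega+o(1).\tag{S15}$$

Theorem 1 transfers (S15) to the true law, uniformly in $t$, with $\omega$ as in (S6).

Inductively, let $\bar a_1,\dots,\bar a_t$ be the limits of $a_1,\dots,a_t$, and put $\bar x_t=\sum_k\bar a_k^2$. Choose $w_\nu\propto\bar a^\nu/\sqrt{\nu!}$. Then

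$$\bar a_{t+1}^2=\Gamma_f\theta^2\big(E_p(\bar x_t)-E_p(\bar x_{t-1})\big),\qquad \bar x_{t+1}=\Gamma_f\big(s+\theta^2E_p(\bar x_t)\big).$$

If $s<s_p$, this sequence increases to its smallest fixed point, which tends to $x_*$ as $\Gamma_f\uparrow\Gamma$. The output $\sigma\propto\sum_k\bar a_k\sigma_k$ completes the proof of (i).

If $s>s_p$ and $\Gamma_f$ is close enough to $\Gamma$, there is no fixed point. Then $\bar x_t\to\infty$. Since $E_p(x)\ge x^2/2$, also $\bar a_t\to\infty$.

**Second stage.** Fix $t_0$ with $\theta\bar a_{t_0}/\sqrt2\ge4$. From then on take $f=1$ and use only the multi-index with $\nu_t=|\nu|=2$. Equation (S15) becomes

$$a_{t+1}=(1+o(1))\frac{\theta}{\sqrt2}\,a_t^2.$$

Thus $\log(\theta a_t/\sqrt2)=2^{t-t_0}\big(\log(\theta\bar a_{t_0}/\sqrt2)+o(1)\big)$. There is a deterministic $t_1=O(\log\log N)$ at which, with high probability,

$$a_{t_1}\ge N^{\varepsilon/5},\qquad x_{t_1}\le N^{2\varepsilon}.$$

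Each round needs $O(1)$ reads, because unused fields need not be read.

The ratio $\Gamma_f$ is continuous in $(\alpha,\theta)$. Both stages therefore still work when restricted to $(1-\delta)N$ neurons, for small $\delta>0$. We run them in this way. We divide the remaining neurons into a sufficiently large fixed number of equal blocks, whose data are independent of everything used so far.

**Third stage.** Let $D$ be at least a fixed positive power of $N$ and at most $CN^{1/4}$. Call $v\in\mathbb R^n$ a *marker of height $D$* if $|v|\asymp1$ and, with $\mathsf b=L^Tv$,

$$\sqrt n\,v=(1+o(1))D^2\ \text{ on class 1},\qquad \sqrt n\,|v(\ell)|\le\log^3N\ \text{ elsewhere},$$

$$\sum_{\mu\ge2}\mathsf b_\mu^2\le N^{1/3},\qquad \max_{\mu\ge2}|\mathsf b_\mu|\le N^{-1/20}.$$

The vector $v=(y_{t_1}^2-1)/\sqrt n$ is a marker of height $a_{t_1}$. Indeed, $\|o_{t_1}\|_\infty\prec N^{-1/2}$ gives $\mathsf b_\mu=O(c_{t_1}(\mu)^2)+O_\prec(N^{-1/2})$ for $\mu\ge2$, and (S10) supplies the required bounds.

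Take an unused block of $N'$ neurons, with uncentred data $X'=r_0L\Xi'+W'$. Read $z=X'^Tv$, which requires only couplings of order at most three. Given $v$, the entries of $z$ are independent centred Gaussians of variance

$$V=|v|^2+r_0^2|\mathsf b|^2+o(1)\asymp1+r_0^2D^4.$$

Gaussian regression of $(\Xi',W')$ on $z$ gives

$$y':=X'\frac z{|z|}=r_0L\zeta+g+\iota\,(r_0^2L\mathsf b+v),\qquad \iota=(1+o(1))\sqrt{N'/V}.\tag{S16}$$

Here $\zeta,g$ are standard Gaussian, and independent of $v$ and of all other blocks.

On class 1, equation (S16) gives $y'=(1+o(1))D'$, where

$$D'=\iota r_0^2\mathsf b_1\asymp\min(D^2,N^{1/4}).$$

On class $\mu\ge2$ it gives $y'=r_0\zeta_\mu+g+O(|\mathsf b_\mu|)+O(N^{-1/2}\log^3N)$, with the third term constant on the class. The class sums of $v'=(y'^2-1)/\sqrt n$ therefore satisfy $\mathsf b'_\mu=O(\mathsf b_\mu^2+N^{-2/5})$. Hence $v'$ is a marker of height $D'$, with high probability.

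After a bounded number of blocks the height is of order $N^{1/4}$. Use one more block. On it, $z=r_0\mathsf b_1\xi^1+O(\sqrt N)$, and the first term has norm of order $N^{3/4}$.

It remains to recover the other neurons. Let $v'$ be the marker produced by this last block, and read it against their data $X''=r_0L\Xi''+W''$. Write $v'=u+e$, where

$$u=\big((r_0L\zeta+g)^2-1\big)/\sqrt n.$$

The signal $r_0\mathsf b'_1\xi^1$ has norm of order $N^{3/4}$. With high probability, the other terms of $X''^Tv'$ are smaller:

- The other archetypes contribute $O(r_0\sqrt N\,N^{1/6})=O(N^{5/12})$.
- The vector $u$ is independent of $W''$, so $|W''^Tu|=O(\sqrt N)$.
- On class 1, $e$ has norm $O(1)$, and the corresponding rows of $W''$ have operator norm $O(\sqrt N)$.
- Elsewhere, (S16) gives $|e|=O(N^{-1/3}\log N)$, while $\|W''\|=O(N)$.

The total error is $O(N^{2/3}\log N)=o(N^{3/4})$. Rescale each of the two pieces so that its squared norm equals its number of neurons, concatenate them, and normalize. The output has $m\to1$ in probability, which proves (ii). ∎
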